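# Locked Hierarchies: Single-Linkage Strata in the Plane Can Be Disconnected

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navigation via hierarchical clustering requires the configurations supporting a given cluster tree, its *stratum*, to form a connected set. For bisecting 2-means clustering of $n$ robots in $\mathbb R^d$, each stratum has the homotopy type of $(\mathbb S^{d-1})^{n-1}$. We ask whether this persists for agglomerative clustering. For single linkage it does not. We construct an open set of planar configurations that cannot be deformed to collinear ones without changing their tree, although no distance is prescribed and there are no walls. As $n\to\infty$, almost every tree has a planar stratum with exponentially many components, and in no dimension $d\ge2$ does its stratum have the above homotopy type. The largest number of planar components is $n^{\Theta(n)}$. For Ward's method, by contrast, every stratum has the homotopy type of $(\mathbb S^{d-1})^{n-1}$.

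**Index Terms:** configuration space, hierarchical clustering, single linkage, coordinated motion planning, tensegrity.

## I. Introduction

A team of robots can be asked to maintain a pattern of nested groups in place of a rigid formation. Arslan, Guralnik and Koditschek [1] turn this idea into a motion planner, which steers the team within the stratum of one tree and switches trees where strata overlap. Their framework accepts any clustering method with a few listed properties. One of these, Property 3, is that every stratum be connected. They note that it is hard to check in general, and establish it for bisecting 2-means, where sibling clusters are separated by a hyperplane and can be pulled apart.

We ask whether the standard agglomerative methods have this property. For single linkage the question is elementary: *if two labelled point sets have the same single-linkage tree, can one be moved to the other without ever changing the tree?*

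One expects the answer to be yes. Merge heights may vary, small clusters may shrink, and the pair of points through which two clusters merge may change. Nevertheless the answer in the plane is no. The order of the merges makes some pairs behave as cables and others as struts, and these can be assembled into a prestressed wheel that does not come apart. Table I lists the results, which hold for robots of arbitrary radii.

**TABLE I. Strata of Agglomerative Clustering**

| Method | Dimension | Result | Theorem |
|---|---|---|---|
| Single linkage | $2$ | Some stratum is disconnected | 1 |
| Single linkage | $2$ | $2^{\Omega(n)}$ components for almost every tree, $n^{\Theta(n)}$ at worst | 2 |
| Single linkage | $d\ge2$ | Almost every stratum has more homology than $(\mathbb S^{d-1})^{n-1}$ | 2 |
| Ward | $d\ge2$ | Every stratum is homotopy equivalent to $(\mathbb S^{d-1})^{n-1}$ | 3 |

Section II discusses earlier work and Section III fixes notation. Section IV builds the lock, Section V draws its consequences, and Section VI treats Ward's method. Section VII concludes, and the appendices contain the longer proofs.

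## II. Related Literature

### A. Configurations With a Given Hierarchy

The closest result is the homotopy type of the 2-means strata [1, Thm. 2], obtained by an argument credited there to Baryshnikov and Guralnik. Our treatment of Ward's method [2] combines their idea of shrinking clusters with the classical theory of reciprocal nearest neighbors [3], [4].

Single linkage is determined by the minimum spanning tree [5], and its merge heights give the persistence barcode in degree zero. Beers *et al.* [6] bound the dimension of the space of point clouds with given barcodes and relate identifiability to rigidity. There the heights are fixed, whereas in a stratum they are free. We know of no earlier result on the connectivity of single-linkage or Ward strata for $d\ge2$.

### B. Locked Linkages and Jammed Packings

Planar chains cannot lock [7], but planar trees can [8], even with equal edges [9]. Connelly, Demaine and Rote [10] prove locking by finding a stress in a tight configuration and then loosening it slightly. We follow that strategy, using prestress stability [11] and Maxwell's correspondence between stresses and piecewise linear functions. Long thin load-bearing arrangements of disks also occur in sparse locally jammed packings [12], where they press against a container.

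These examples do not settle our question. A linkage keeps its edges and their lengths, while a minimum spanning tree changes its edges when two of its branches come close. Moreover, the edges of our lock must all have nearly the same length, so its slack cannot be adjusted continuously and has to be tuned arithmetically.

## III. Hierarchical Strata

### A. Configurations and Trees

Let $J$ be a set of $n$ labels. A *configuration* is a family $x=(x_j)_{j\in J}$ of distinct points of $\mathbb R^d$. A *tree* $\tau$ is rooted and binary with leaf set $J$, and its *clusters* are the leaf sets of its subtrees. A *cherry* is a cluster of size two.

An agglomerative method starts from singletons and repeatedly merges a cheapest pair of current clusters. The costs for single linkage and for Ward's method are, respectively,
$$\operatorname{dist}(A,B)=\min_{j\in A,\,k\in B}|x_j-x_k|,\qquad \Delta(A,B)=\frac{m_Am_B}{m_A+m_B}|c_A-c_B|^2,$$
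where $m_A=|A|$ and $c_A$ is the centroid. As in [1], $x$ *supports* $\tau$ if some resolution of ties produces $\tau$. The resulting strata are denoted $\mathfrak S^d_{SL}(\tau)$ and $\mathfrak S^d_W(\tau)$.

Both are invariant under dilation. Hence
$$x\mapsto\Big(1+\max_{j\ne k}\frac{r_j+r_k}{|x_j-x_k|}\Big)x$$
is a stratum-preserving homeomorphism onto the space of noncolliding balls of radii $r_j$, clustered by their centers. It therefore suffices to consider points.

### B. Single Linkage

The *height* of a cluster $I$ with children $A,B$ is $h_I(x)=\operatorname{dist}(A,B)$. We have
$$x\in\mathfrak S^d_{SL}(\tau)\iff h_I(x)\le h_{I'}(x)\ \text{ for all nonsingleton clusters } I\subsetneq I'.\tag{1}$$
Indeed, successive merge costs never decrease. Conversely, if the heights are monotone, perform the merges of $\tau$ in order of height, children first. The distance between two current clusters is at least the height of their lowest common ancestor, so every merge is a cheapest one.

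Call $x$ *strict* if all the inequalities in (1) are strict. This is an open condition. We use two consequences of (1).

- If $x$ supports $\tau$, then its restriction $x|I$ supports the subtree at $I$, and $I$ is connected by steps of length at most $h_I$.
- Strict configurations of disjoint subtrees extend, after translation, to a strict configuration of $\tau$: place the remaining siblings far apart, recursively. In particular, $\tau$ has strict configurations on a line in $2^{n-1}$ different orders.

### C. Frameworks

Identify $\mathbb R^2$ with $\mathbb C$. A *framework* is a graph with vertices at points $p_j$, and $p_e$ denotes the vector of an oriented edge $e$. A *stress* $\omega_e$ on $e=jk$ exerts the force $\omega_e(p_k-p_j)$ on $j$ and the opposite force on $k$. Edges with $\omega_e>0$ are *cables*, and those with $\omega_e<0$ are *struts*. A *self-stress* balances at every vertex. Equivalently,
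$$\sum_e\omega_e\langle p_e,u_e\rangle=0\quad\text{for every displacement }u.\tag{2}$$

## IV. A Locked Hierarchy

We start with a stable framework on 13 nodes, enlarge it by a factor $M$, and replace its members by strings and beams made of short edges. Throughout, $c$ and $C$ denote positive constants independent of $M$, and $o(1)$ refers to $M\to\infty$. The lemmas and propositions of this section are proved in Appendix I.

### A. The Skeleton

Put $\gamma=\sqrt{56}$. The *skeleton* $q$ has nodes
$$O=0,\qquad Y_k=5\,i^k,\qquad P_k^\pm=(5+\gamma\pm5i)\,i^k\qquad(k\in\mathbb Z/4).$$
Its twenty members $\alpha$ are listed in Table II. The bases and links are the *sides* of an equiangular octagon, and the spokes and branches form a tree inside it.

**TABLE II. Members of the Skeleton**

| Member | Ends | Length | Stress $\omega_\alpha$ |
|---|---|---|---|
| spoke | $O,\ Y_k$ | $5$ | $2\gamma/5$ |
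| branch | $Y_k,\ P_k^\pm$ | $9$ | $1$ |
| base | $P_k^+,\ P_k^-$ | $10$ | $-(5+\gamma)/10$ |
| link | $P_k^-,\ P_{k-1}^+$ | $\sqrt{112}$ | $-1$ |

This is a self-stress. The forces at $Y_0$ sum to $2\gamma-2\gamma$, and those at $P_0^+$ sum to $(-\gamma-5i)+(5+\gamma)i+(\gamma-\gamma i)$. Let $\alpha_0$ be the spoke $OY_0$.

**Lemma 1 (Stability).** *Every displacement $u$ of the nodes satisfies*
$$\sum_\alpha\omega_\alpha|u_\alpha|^2\ \ge\ c\sum_\alpha|u_\alpha|^2-C\Big(|u_{\alpha_0}|^2+\sum_\alpha\big(\operatorname{Re}(u_\alpha/q_\alpha)\big)^2\Big).$$

### B. Anchors and Integer Lengths

Let $D=e^{-i\pi/6}$ and $U=e^{i\pi/6}$, and let $\mathbb T=\mathbb ZD+\mathbb ZU$ be the triangular lattice. The point $jD+kU$ lies in *column* $j+k$. A unit lattice edge is *vertical* if it is parallel to $U-D=i$, and *slanted* otherwise.

Choose two *model vectors* $w\in\mathbb Q\mathbb T$, one of length $10$ for the bases and one of length $\sqrt{112}$ for the links. Their arguments $-\phi$ are to have $\phi$ close to $16^\circ$ and $27^\circ$, respectively. Any accuracy is possible, since $|10D|=10$, $|8D+4U|=\sqrt{112}$, and the rotations $\xi/\bar\xi$ with $0\ne\xi\in\mathbb Q(e^{i\pi/3})$ are dense. The numerical conditions below hold strictly at these two angles, and we fix the model vectors close enough for the conditions to persist.

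Traverse the octagon clockwise. For a small parameter $\mu$, the side from $P$ to $P'$ carries an *anchor*
$$S=P+\mu D\,(P'-P)/w.$$
The branch that ended at $P$ is now attached to $S$.

**Lemma 2 (Anchored Skeleton).** *For $(t,\mu)$ near $(0,0)$ there is a placement of the nodes with quarter-turn symmetry, analytic in $(t,\mu)$ and equal to $q$ at $(0,0)$, with the following properties.*

1. *The sides keep their lengths and the branches have length $9+t$. The spokes have length $\Phi(t,\mu)$, where $\Phi(t,0)=5+\gamma-\sqrt{(9+t)^2-25}$.*
2. *There are tensions in the spokes and branches, and forces passed from each side to the next, that hold in equilibrium $O$, each $Y_k$, and each side regarded as a rigid body with its anchor. They are continuous in $(t,\mu)$ and agree with Table II at $(0,0)$.*

After enlargement, the spokes must fall short of an integer length by much less than $1/M$.

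**Lemma 3 (Tuning).** *There is a sequence of integers $M\to\infty$, with $Mw\in\mathbb T$ for both model vectors, and there are integers $j=o(M)$ and $N$, such that*
$$M\,\Phi(j/M,1/M)=N-\delta,\qquad\delta>0,\qquad M\delta\to0.$$

### C. Beams

A long compressed member can be made of unit edges whose cables form only short, disjoint paths. Let $\mathcal K$ be the closed cone spanned by $D$ and $U$.

**Lemma 4 (Beam).** *Let $v\in\mathbb T$ lie in column $m\ge4$. Let $F=bD+aU$ and $F^-=\zeta'D+\zeta U$, where $a+b=1$ and*
$$a,\ \ b,\ \ \zeta',\ \ \zeta-b,\ \ 1-\zeta\ \ge\ 2\eta>0.\tag{3}$$
*Suppose the loads $F^-$ at $0$, $F-F^-$ at $D$, and $-F$ at $v$ have zero total moment. Then they are balanced by a stressed framework in $\mathbb T$ with these properties.*

1. *Its edges are the sides of a set of unit lattice triangles connected through shared sides.*
2. *Its columns $0$, $1$ and $m$ are $\{0\}$, $\{D,U\}$ and $\{v\}$. Each of its columns $2,\dots,m-1$ is a vertical path on two or three vertices.*
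3. *It lies in $\mathcal K\cap(v-\mathcal K)$, and its only vertices on the line $\mathbb RD$ are $0$ and $D$.*
4. *Vertical edges have stress at least $\eta/4$, and slanted edges at most $-\eta/4$.*
5. *The stresses within each of the columns $2,\dots,m-1$ sum to at most $2/3$. For $1\le k<m$, those between columns $k$ and $k+1$ sum to $-1$.*

### D. The Wheel

Take $M$ from Lemma 3, and dilate by $M$ the placement with $(t,\mu)=(j/M,1/M)$, keeping its forces. Replace each branch by a straight *string* of $9M+j$ unit cables, and each spoke by a string of $N$ cables of length $1-\delta/N$.

For each side, a rotation and a translation take its initial point, anchor and final point to $0$, $D$ and $v=Mw$. In this frame, let $F^-$ be the force that the side receives from its predecessor and $F$ the force that it passes on. In the limit their arguments are $45^\circ-\phi$ and $-\phi$. The ratio $\nu=|F^-|/|F|$ tends to $\sqrt{112}/(5+\gamma)$ for a base and to its reciprocal for a link. Normalizing the forces so that $a+b=1$ gives the limits
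$$b=\frac{\sin(30^\circ+\phi)}{\cos\phi},\qquad\zeta=\nu\,\frac{\sin(75^\circ-\phi)}{\cos\phi},\qquad\zeta'=\nu\,\frac{\sin(\phi-15^\circ)}{\cos\phi}.$$

**TABLE III. Limiting Beam Parameters (Rounded)**

| Side | $\phi$ | $b$ | $\zeta$ | $\zeta'$ |
|---|---|---|---|---|
| base | $16^\circ$ | $0.7483$ | $0.7560$ | $0.0154$ |
| link | $27^\circ$ | $0.9413$ | $0.9838$ | $0.2752$ |

By Table III, (3) holds with $\eta=0.003$ for large $M$, so we may replace each side by a beam. The result is the *wheel* $p$. It has $O(M)$ edges and a self-stress with $c\le|\omega_e|\le C$.

Call the connected components of its cable graph *parts*. The main part $K_0$ is a tree consisting of all the strings and column 1 of each beam. The other parts are the columns $2,\dots,m-1$ of the beams and the eight corners. Every strut joins two different parts.

**Lemma 5 (Separation).** *For large $M$, two distinct vertices of the wheel are more than $1$ apart unless they are joined by a cable or are lattice neighbors in consecutive columns of one beam. Two nonadjacent vertices of one part are at least $1.05$ apart, and the cable path between them is at most $C$ times as long as their distance.*

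### E. The Lock

Let $x$ be any configuration of the wheel's vertices. Rotate it so that the vector from $O$ to $Y_0$ points as it does in $p$, and write $x_e=(1+\lambda_e)p_e$. Define the continuous functions
$$\rho(x)=\max_e|\lambda_e|,\qquad G(x)=\sum_e\big||x_e|^2-1\big|.$$
Note that $\rho(p)=0$ and $G(p)\le8\delta$.

Call $x$ *admissible* if there are numbers $g_K\ge1$, one for each part and with $g_{K_0}=1$, such that the cables of $K$ have length at most $g_K$ and the struts meeting $K$ have length at least $g_K$.

**Proposition 1 (Barrier).** *Let $\varepsilon>0$ be sufficiently small, and then $M$ sufficiently large. Every admissible $x$ with $\rho\le\varepsilon$ and $MG\le\varepsilon$ satisfies $G\le C\delta$ and $\rho\le C\sqrt\delta$. In particular, $\rho<\varepsilon$ and $MG<\varepsilon$.*

**Proposition 2 (Realization).** *For large $M$, there are configurations $x^*$ arbitrarily close to $p$, with all distances distinct, whose single-linkage tree has the following form. For some numbering $K_0,K_1,\dots$ of the parts, each $K_k$ and each union $K_0\cup\dots\cup K_k$ is a cluster. For $k\ge1$, the heights of these unions are arbitrarily close to $1$.*

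Together these give the main result.

**Theorem 1.** *There is a tree $\tau_0$ such that $\mathfrak S^2_{SL}(\tau_0)$ has at least three connected components with nonempty interior.*

*Proof.* Fix a small $\varepsilon$ and then a large $M$. Let $\tau_0$ be the tree of a configuration $x^*$ from Proposition 2. Define $\mathcal L$ to be the set of $x\in\mathfrak S^2_{SL}(\tau_0)$ that satisfy $\rho\le\varepsilon$ and $MG\le\varepsilon$ after being scaled so that $\operatorname{dist}(K_0,K_1)=1$. It is closed in the stratum. It contains the strict configuration $x^*$ if $x^*$ is close enough to $p$, since $M\delta\to0$.

We claim that every $x\in\mathcal L$, so scaled, is admissible. For $k\ge1$ put
$$g_{K_k}=\operatorname{dist}(K_k,\ K_0\cup\dots\cup K_{k-1}).$$
By (1), we have $1=g_{K_0}=g_{K_1}\le g_{K_2}\le\cdots$, and each nonsingleton part has $h_K\le g_K$. A strut between $K_l$ and $K_k$ with $l<k$ has length at least $g_{K_k}\ge g_{K_l}$, as required.

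Every cable has length at most $1+\varepsilon$. By Lemma 5, nonadjacent vertices of one part are at least $1.05(1-C\varepsilon)>1+\varepsilon$ apart. If a cable of $K$ were longer than $h_K$, the pairs of $K$ within distance $h_K$ would therefore form a proper subset of the edges of its cable tree. They would not connect $K$, a contradiction. This proves the claim.

By Proposition 1, both inequalities defining $\mathcal L$ are strict on $\mathcal L$. So $\mathcal L$ is also open in the stratum. Throughout $\mathcal L$, each beam triangle is nondegenerate and keeps its orientation. Hence $\mathcal L$, its mirror image $\overline{\mathcal L}$, and the rest of the stratum are disjoint sets that are both open and closed. Each contains a strict configuration, the last a collinear one. ∎

For this tree, Problem 1 of [1], hierarchy-preserving navigation from almost every initial state, has no solution. Whatever the goal, an open set of states has no path to it within the stratum.

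## V. Prevalence of Locked Hierarchies

One locked subtree affects the whole tree, and it leaves a trace in homology in every higher dimension. Write $\beta(X)$ for the sum of the mod 2 Betti numbers of $X$.

**Theorem 2.** *There is a constant $c>0$ such that, as $n\to\infty$, a fraction $1-o(1)$ of the trees $\tau$ on $n$ labelled leaves have both of the following properties.*

1. *$\mathfrak S^2_{SL}(\tau)$ has at least $2^{cn}$ components with nonempty interior.*
2. *For every $d\ge2$, $\beta(\mathfrak S^d_{SL}(\tau))>2^{n-1}$. Hence $\mathfrak S^d_{SL}(\tau)$ is not homotopy equivalent to $(\mathbb S^{d-1})^{n-1}$.*

*Moreover, the maximum number of components of $\mathfrak S^2_{SL}(\tau)$ over all trees on $n$ leaves is $n^{\Theta(n)}$.*

*Proof.* See Appendix II-A. ∎

## VI. Strata of Ward's Method

Ward's method sees a cluster only through its mass and centroid, so a cherry can be shrunk without affecting later costs. Let $\pi:\mathfrak S^d_W(\tau)\to(\mathbb S^{d-1})^{n-1}$ record, for each pair of siblings in a fixed order, the direction from one centroid to the other.

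**Theorem 3.** *For every tree $\tau$ and every $d\ge2$, the map $\pi$ is a homotopy equivalence. In particular, Ward's method satisfies Property 3 of [1].*

*Proof.* See Appendix II-B. ∎

## VII. Conclusion

The connectivity hypothesis of [1] is a real restriction on the clustering method. Ward's method satisfies it, while single linkage in the plane violates it for almost every large tree.

We have not estimated the size of $\tau_0$. Our example is very large, and the constant in Theorem 2 is correspondingly small. For $d\ge3$ we have shown that single-linkage strata have excess homology, but we do not know whether they can be disconnected. The size of the smallest planar lock, and the cases of complete and average linkage, are also left open.

## Appendix I. Properties of the Wheel

### A. Proof of Lemma 1

Work modulo translations. By compactness of the unit sphere, it suffices to show that the left side is positive definite on the subspace where the expression multiplied by $C$ vanishes.

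Such a $u$ preserves all member lengths to first order, so it moves each triangle $Y_kP_k^+P_k^-$ by an infinitesimal rigid motion. Extend this motion to the point $Z_k=(10+\gamma)i^k$, which lies on the lines of the adjacent spoke and both adjacent links. In a rigid motion, the velocity component along a line is constant on that line. Hence the distances $OZ_k$ and $Z_kZ_{k+1}$ are also preserved to first order.

These five points form a triangulated square, so we may subtract a rigid motion and assume that they are fixed. By (2), this does not change the left side. Triangle $k$ now rotates about $Z_k$ at some rate $\theta_k$. Since $|Y_k-Z_k|=5+\gamma$ and $|P_k^\pm-Z_k|^2=50$, the triangles, spokes and links together contribute at least
$$\Big(162-10(5+\gamma)+\tfrac{2\gamma}5(5+\gamma)^2-200\Big)\sum_k\theta_k^2\ \ge\ 300\sum_k\theta_k^2.$$
If all the $\theta_k$ vanish, the original $u$ was a rigid motion with $u_{\alpha_0}=0$, and thus a translation. ∎

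### B. Proof of Lemma 2

A symmetric placement is linearly parametrized by one base vector, one link vector, and $Y_0$. Near $q$, the two side lengths and two branch lengths have independent gradients, because the branches at $Y_0$ are not parallel. Up to rotation, the octagons with the required sides are given by
$$P_0^\pm=5\pm5i+\gamma e^{i\theta},$$
and then $Y_0$ is an analytic function of $(\theta,t,\mu)$. At $\mu=0$,
$$Y_0=\gamma e^{i\theta}-\big(\sqrt{(9+t)^2-25}-5\big).$$
Since $\gamma>5$, the modulus $|Y_0|$ has a nondegenerate minimum at $\theta=0$. The implicit function theorem continues this to an analytic critical point $\theta(t,\mu)$, which proves (1) of the lemma.

Keep the spoke stress equal to $2\gamma/5$. Lagrange multipliers give stresses $\tilde\omega_\alpha$ for which $\sum\tilde\omega_\alpha(\text{length of }\alpha)^2$ is critical among symmetric placements. They are unique and continuous, so they agree with Table II at $(0,0)$. The gradient of this sum is itself symmetric, so it vanishes at all 13 nodes.

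For a side $PP'$ with stress $\tilde\omega$, write $S=(1-\kappa)P+\kappa P'$ with $\kappa=\mu D/w$. Let $T$ be the pull of the branch on $S$, and put
$$F=-\tilde\omega\,(P'-P)+\bar\kappa T.$$
If $F^-$ is the same quantity for the preceding side, criticality at $P$ reads $F=F^-+T$. Also $(S-P)\times T=(P'-P)\times F$, where $y\times z=\operatorname{Im}(\bar yz)$. These are the force and moment balances of the side. ∎

### C. Proof of Lemma 3

At $(0,0)$, the derivative $\Phi_t=-9/\gamma$ is irrational and $\Phi_{tt}=25/\gamma^3>0$. For real $M$ write
$$M\,\Phi(j/M,1/M)=5M+j\Phi_t+\Phi_\mu+E_j(M).$$
For large $j$ and small $j/M$, Taylor's theorem gives
$$c\,j^2/M\le E_j(M)\le Cj^2/M,\qquad|E_j'(M)|\le Cj^2/M^2.$$
By irrationality, there are integers $j\to\infty$ and $k_j$ with $0<\sigma_j:=k_j-j\Phi_t-\Phi_\mu\to0$.

The bounds apply for all $M\ge cj^2/\sigma_j$. On this range $E_j$ starts at or above $\sigma_j$ and tends to $0$. Let $M^*$ be the largest solution of $E_j(M^*)=\sigma_j$. Fix a common denominator of the model vectors, and let $M$ be its least multiple exceeding $M^*$.

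Put $N=5M+k_j$. Then $\delta=\sigma_j-E_j(M)$ is positive and at most $Cj^2/M^{*2}$. Hence $M\delta\le C\sigma_j\to0$, and also $j/M\to0$. ∎

### D. Proof of Lemma 4

Let $\ell$ be the affine function with $\ell(v)=0$ that increases by $a$ along $D$ and decreases by $b$ along $U$. Its zero line is parallel to $F$. Taking moments about $D$ gives $\ell(D)=\zeta$. Call a lattice point of columns $1,\dots,m-1$ *near* if $|\ell|<\eta$ there. By (3), columns $1$, $2$ and $m-1$ have no near point.

Given any function $z$ on $\mathbb T$, assign to each unit edge the sum of $z$ at its ends minus the sum of $z$ at their two common neighbors. This stress balances at every lattice point. Indeed, for the indicator of a point it is $+1$ on the radii and $-1$ on the sides of a regular hexagon.

*The strip.* First take $z=\max(\ell,0)$. If $\ell$ equals $y\pm s$ at the ends of an edge and $y\pm s'$ at their common neighbors, the stress is
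$$\max(|y|,s)-\max(|y|,s').\tag{4}$$
For edges parallel to $U-D$, $D$ and $U$, the pair $(s,s')$ is, respectively,
$$\big(\tfrac12,\tfrac{|a-b|}2\big),\qquad\big(\tfrac a2,\tfrac a2+b\big),\qquad\big(\tfrac b2,\tfrac b2+a\big).$$
Define the *test points* of a vertical edge to be its ends, and those of a slanted edge to be the two common neighbors.

By (4), an edge is stressed exactly when $\ell$ has strictly opposite signs at its test points. Equivalently, it is a side of a triangle whose interior meets the zero line. The stress is then positive for vertical edges and negative for slanted ones. Its magnitude is at least the least of $a$, $b$ and the values of $|\ell|$ at the test points. Each column has at most one stressed vertical edge, with stress at most $1/2$.

*Margins.* Now add $\eta/4$ to $z$ at each near point. Of the twelve edges affected, six have that point as a test point, and their stresses change by $\eta/4$ in the required direction. The test points of each of the other six are neighbors of the near point, at which $\ell$ has opposite signs and $|\ell|>\eta$. Such an edge had magnitude at least $\eta$, and loses at most $\eta/2$ in all. Thus (4) of the lemma holds from column $1$ to column $m-1$. The total in each column is at most $1/2+\eta/2<2/3$.

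Keep the stressed edges from column $1$ to column $m$. They are the sides of the crossed triangles and of the triangles around near points. These triangles are connected through shared sides, since the whole hexagon is present wherever the line passes through an intermediate lattice point. Each intermediate column consists either of its two points with $|\ell|<1$, or of a near point and its two vertical neighbors.

*The ends.* By (4), the edges from $v-D$ and $v-U$ to $v$ have stresses $-b$ and $-a$, which balance the load at $v$. Between columns 1 and 2, the stressed edges are $(D,D+U)$, $(U,D+U)$ and $(U,2U)$, with stresses $\zeta-1$, $-b$ and $b-\zeta$. Add the edges $(0,D)$ and $(0,U)$ with stresses $-\zeta'$ and $-\zeta$, and reset the stress of $(D,U)$ to $b$. Then $0$ is balanced, and the forces at $U$ and $D$ are
$$\zeta U-bD-(\zeta-b)U+b(D-U)=0,$$
$$\zeta'D-(1-\zeta)U+b(U-D)+F-F^-=0.$$
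Horizontal force balance across consecutive columns gives the sums $-1$.

*The cones.* Every vertex in columns $1,\dots,m$ has $|\ell|<1+\eta$. A point $jD+kU$ with $j+k\ge2$ has $\ell\ge1+\zeta-b$ if $k\le0$, and $\ell\le\zeta-2$ if $j<0$. A point $v-jD-kU$ with $j+k\ge1$ has $|\ell|\ge1+\min(a,b)$ if $j<0$ or $k<0$. By (3), none of these points is a vertex. ∎

### E. Proof of Lemma 5

Members with no common node in $q$ give pieces of the wheel at distance at least $cM$. Strings with a common node meet at an angle exceeding $67^\circ$, so their other vertices are more than $1.05$ apart. Within one beam or one string the claims are immediate. It remains to examine the corners, where we may use limiting angles.

Work in the frame of the outgoing beam. By Lemma 4, the incoming beam lies in the cone spanned by $-U'$ and $-D'$, where $U',D'$ are its own lattice generators. If $\phi^-$ is its angle, then $\arg U'=75^\circ+\phi^--\phi$. This is $86^\circ$ when the outgoing side is a base, and $64^\circ$ when it is a link. The cones of the two beams are therefore at least $64^\circ$ apart, and their vertices other than the corner are at distance more than $1$.

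The branch vertices beyond the anchor are $D+ke^{-i\psi}$ with $k\ge1$. Since $\arccos(5/9)\approx56.25^\circ$, we have $\psi\approx16^\circ+56.25^\circ$ for a base and $\psi\approx27^\circ+78.75^\circ$ for a link.

All vertices of the outgoing beam except $0$ and $D$ have $U$-coordinate at least $1$. Their distance from these branch vertices is at least
$$\sin60^\circ+\sin(\psi-30^\circ)>1.5.$$
The line $\mathbb RU'$ separates the same branch vertices from the incoming beam, including the corner. Their distance from this line is at least
$$\sin(\arg U'+30^\circ)+\sin(\arg U'+\psi)>1.17.$$

Finally, the bound on cable paths follows from the angle bound for strings that meet, and from the distance bound $cM$ for strings that do not. Appending the one cable at each anchor changes only the constant. ∎

### F. Proof of Proposition 1

The constants in this proof are also independent of $\varepsilon$.

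*Step 1: the stress controls all lengths.* Let $\Sigma$ be the sum of $|\omega_e|\,\big||x_e|^2-1\big|$ over the struts. Let $\Sigma_+$ and $\Sigma_-$ be the same sums over the cables longer and shorter than $1$, respectively.

A cable longer than $1$ lies in a column $K\ne K_0$. By Lemma 4, the total stress of the cables of $K$ is at most one third of the total absolute stress of the struts meeting $K$. Those struts are at least as long as those cables, and each strut meets only two parts. Hence $\Sigma_+\le\frac23\Sigma$, and
$$\sum_e\omega_e(1-|x_e|^2)=\Sigma-\Sigma_++\Sigma_-\ge\tfrac15(\Sigma+\Sigma_++\Sigma_-)\ge cG.$$
By (2) with $u=x-p$, the left side equals $\sum\omega_e(1-|p_e|^2)-Q$, where $Q=\sum\omega_e|p_e|^2|\lambda_e|^2$. Therefore
$$cG+Q\le C\delta.\tag{5}$$

*Step 2: reduction to members.* For each string or beam $\alpha$, let $1+\lambda_\alpha$ be the ratio of its end-to-end vectors in $x$ and in $p$. Put $\lambda_*=\max_\alpha|\lambda_\alpha|$. We have
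$$\sum_{e\in\alpha}\omega_e|p_e|^2=M\big(\omega_\alpha|q_\alpha|^2+o(1)\big).$$
For a string the sum is tension times length. For a beam, equilibrium shows that it equals $\langle F-F^-,D\rangle-\langle F,v\rangle$, with the forces taken before normalization.

On a string, $\lambda_\alpha$ is the mean of the $\lambda_e$. Let $V$ be the sum of $|\lambda_e-\lambda_\alpha|^2$ over all edges of all strings.

On a beam, each triangle is close to its equilateral shape, so its shape is a smooth function of its side lengths. The $\lambda_e$ of its sides therefore differ by at most $C$ times their total contribution to $G$. Following a chain of distinct triangles gives $|\lambda_e-\lambda_{e'}|\le CG$ for any two edges of the beam. Summing along an end-to-end path then gives $|\lambda_e-\lambda_\alpha|\le CG$. Consequently
$$Q\ge cV+M\Big(\sum_\alpha\omega_\alpha|q_\alpha|^2|\lambda_\alpha|^2-o(\lambda_*^2)-CG\lambda_*-CG^2\Big).\tag{6}$$
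Also $\lambda_*\le C\varepsilon$ and $V\le CM\varepsilon^2$.

*Step 3: stability.* For a beam, $|1+\lambda_\alpha|^2=1+O(G)$. For a string, $|1+\lambda_\alpha|^2$ is the mean of $|1+\lambda_e|^2$ minus the mean of $|\lambda_e-\lambda_\alpha|^2$. In both cases
$$|\operatorname{Re}\lambda_\alpha|\le C(\lambda_*^2+G+\delta+V/M).$$
Our choice of rotation makes $\lambda_{\alpha_0}$ real.

Restrict $u=(x-p)/M$ to the 13 nodes. Each anchor is one beam edge away from its corner, so $u_\alpha=\lambda_\alpha q_\alpha+o(\lambda_*+G)$. Lemma 1 now gives, for large $M$,
$$\sum_\alpha\omega_\alpha|q_\alpha|^2|\lambda_\alpha|^2\ge c\lambda_*^2-C(\lambda_*^2+G+\delta+V/M)^2.$$
Insert this in (6). For small $\varepsilon$, the terms $M\lambda_*^4$ and $V^2/M$ are absorbed by $cM\lambda_*^2$ and $cV$. Splitting $G\lambda_*$ by the inequality of arithmetic and geometric means and using (5), we obtain
$$G+V+M\lambda_*^2\le C\delta+CM(G+\delta)^2.$$
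Since $M(G+\delta)\le2\varepsilon$, the last term is at most $(G+\delta)/2$. Hence $G+V+M\lambda_*^2\le C\delta$, and $\rho\le\lambda_*+CG+\sqrt V\le C\sqrt\delta$. The strict inequalities follow from $M\delta\to0$. ∎

### G. Proof of Proposition 2

Keep $M$ fixed. In the frame of each beam, contract the vertical coordinate slightly. Then adjust the spacing of the columns so that lattice neighbors in columns $k-1$ and $k$ are at distance $l_k$, where all the $l_k$ are close to $1$ and
$$1<l_2<l_3<\dots<l_m<l_1.$$
Use the same $l_1$ for both kinds of beam.

Reassemble the beams into a symmetric octagon. Place the $Y_k$ so that the branches are slightly shorter than before, and space the vertices of each string evenly. This configuration can be made arbitrarily close to $p$. The spoke cables remain shorter than $1$ because $\delta>0$. Finally, make all distances distinct by a much smaller perturbation.

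All cables are now shorter than $1$. By Lemma 5 all other pairs are longer than $1$, and the shortest of them are the lattice neighbors in consecutive columns. Single linkage therefore forms the parts first. Column 1 of each beam belongs to $K_0$, and columns $2,3,\dots,m$ of that beam join the cluster containing $K_0$ in this order. Every part has joined before the distances near $l_1$ are reached. ∎

## Appendix II. Proofs of the Remaining Theorems

### A. Proof of Theorem 2

Let $\tau_0$ have $k$ leaves, and keep $\mathcal L$ and $x^*$ from the proof of Theorem 1.

*Typical trees.* There are $t_n=(2n-3)!!$ trees on $\{1,\dots,n\}$. In a uniformly random one, let $X$ count the clusters whose subtree is the order-preserving relabelling of $\tau_0$. These clusters are disjoint. Contracting one or two of them gives
$$\mathbb EX=\binom nk\frac{t_{n-k+1}}{t_n}\sim\frac n{k!\,2^{k-1}},\qquad\mathbb E\,X(X-1)=\binom nk\binom{n-k}k\frac{t_{n-2k+2}}{t_n}\sim(\mathbb EX)^2.$$
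By Chebyshev's inequality, $X\ge cn$ with probability $1-o(1)$. For each counted cluster $I$, whether $x|I\in\mathcal L$ is locally constant on the stratum. By Section III-B, all $2^X$ combinations occur at strict configurations. This proves the first property.

*Homology.* We use the Smith inequality [13, Ch. III]: if a semialgebraic set $Z$ is invariant under a linear involution, its fixed subset $Z'$ satisfies $\beta(Z')\le\beta(Z)$.

Let $I$ carry a copy of $\tau_0$, and put
$$Z=\{x\in\mathfrak S^2_{SL}(\tau):x|I\notin\mathcal L\cup\overline{\mathcal L}\}.$$
This is a union of components, and it omits at least two. It is invariant under complex conjugation. Its fixed subset is $\mathfrak S^1_{SL}(\tau)$, which has at least $2^{n-1}$ components. Hence $\beta(\mathfrak S^2_{SL}(\tau))\ge2^{n-1}+2$. For $d>2$, negating the last $d-2$ coordinates is an involution of $\mathfrak S^d_{SL}(\tau)$ with fixed subset $\mathfrak S^2_{SL}(\tau)$. This proves the second property.

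*The maximum.* Put $s=\lfloor n/(k+1)\rfloor$. Build $\tau$ by merging $s$ copies $I_1,\dots,I_s$ of $\tau_0$ one after another, then adding singletons $y_1,\dots,y_s$ in turn, and then any remaining leaves. In each copy, fix a closed path $R_l$ of beam edges that runs once around the rim.

Consider the open and closed subset of the stratum on which every $x|I_l$ lies in $\mathcal L$. There the edges of $R_l$ are shorter than $2h_{I_l}$, whereas each $y_j$ is at distance at least $h_{I_l}$ from every point of $I_l$. So $y_j$ never lies on $R_l$, and the winding number of $R_l$ about $y_j$ is locally constant.

All heights of $x^*$ are less than $2$. Arrange $s$ translates of $x^*$ in a horizontal row, sliding each in from the right until its distance from the previous one first takes a prescribed value in $(2,3)$. Let these values increase along the row. The rims then lie outside one another, and nonconsecutive copies are far apart.

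Given any permutation $\sigma$, place $y_j$ near the hub of copy $\sigma(j)$, between two spokes, at a distance from that copy which lies in $(3,4)$ and increases with $j$. Put the remaining leaves successively farther away. This configuration is strict, and its winding numbers determine $\sigma$. So there are at least $s!=n^{\Omega(n)}$ components.

Conversely, membership in a planar stratum depends only on the signs of fewer than $n^4$ quadratic polynomials in $2n$ variables. The sign conditions of $L$ quadratics in $r\le L$ variables have $(O(L/r))^r$ connected components in total [14]. This gives the upper bound $n^{O(n)}$. ∎

### B. Proof of Theorem 3

For the induction, allow the leaves arbitrary positive masses. Call a pair $A,B$ of current clusters *reciprocal* if $\Delta(A,B)\le\min(\Delta(A,X),\Delta(B,X))$ for every other current cluster $X$. The Lance–Williams identity [4],
$$\Delta(A\cup B,X)=\frac{(m_A+m_X)\Delta(A,X)+(m_B+m_X)\Delta(B,X)-m_X\Delta(A,B)}{m_A+m_B+m_X},$$
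shows that a reciprocal pair satisfies
$$\Delta(A\cup B,X)\ge\min(\Delta(A,X),\Delta(B,X)).\tag{7}$$
Thus costs stay positive under reciprocal merges, and $\pi$ is well defined. Also, merging one of two disjoint reciprocal pairs leaves the other reciprocal.

For a cherry $H$, let $x/H$ and $\tau/H$ be obtained by replacing $H$ with one leaf of mass $m_H$ at its centroid. The next lemma is a form of the reciprocal nearest neighbor principle [3], [4]. We prove it in order to cover ties.

**Lemma 6.** *If a cherry $H$ of $\tau$ is reciprocal in $x$, then $x$ supports $\tau$ if and only if $x/H$ supports $\tau/H$.*

*Proof.* Call a sequence of reciprocal merges that builds $\tau$ a *run*. A cherry that is reciprocal at the start remains so until it is merged, and successive swaps move its merge to the front of any run. Hence $x$ has a run exactly when $x/H$ has one.

Greedy merges are reciprocal, so it remains to show that if $x$ has a run, then it has a greedy one. By induction and the same swaps, it suffices to find a cherry of $\tau$ that is a cheapest pair in $x$. Take any cheapest pair of leaves. The first merge of the run involving either of them costs no more than that pair. By (7), costs in a run never decrease from child to parent. So any cherry at or below that merge is a cheapest pair. ∎

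We prove the theorem by induction on $n$, the case $n=1$ being trivial. For a nonempty set $\Gamma$ of cherries, let $S_\Gamma$ be the subset of $\mathfrak S^d_W(\tau)$ on which they are all reciprocal. Use $x/\Gamma$ and the difference vectors of these cherries as linear coordinates. By Lemma 6, $S_\Gamma$ is the subset of
$$E=\mathfrak S^d_W(\tau/\Gamma)\times(\mathbb R^d\setminus\{0\})^\Gamma$$
on which the cherries of $\Gamma$ are reciprocal.

We claim that multiplying all these difference vectors by $\lambda\in(0,1]$ preserves $S_\Gamma$. Let the *block* $B_j$ of a leaf $j$ be its cherry in $\Gamma$, or $\{j\}$ if there is none, and let $\bar x_j$ be the centroid of $B_j$. For $j,k$ in different blocks,
$$|x_j-\bar x_j|\le|x_j-\bar x_k|.$$
This is trivial if $B_j=\{j\}$. If $B_j=\{j,j'\}$, then reciprocity and (7) give
$$m_j|x_j-\bar x_j|^2\le\Delta(j,j')\le\Delta(j,B_k)\le m_j|x_j-\bar x_k|^2.$$
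Adding the squared inequality to its counterpart with $j$ and $k$ exchanged yields $\langle x_j-x_k,\bar x_j-\bar x_k\rangle\ge0$. The map $x\mapsto\lambda x+(1-\lambda)\bar x$ therefore multiplies distances between different blocks by at least $\lambda$. It multiplies distances within blocks by exactly $\lambda$, which proves the claim.

For small $\lambda$, the same contraction carries any given compact subset of $E$ into $S_\Gamma$. Hence the inclusion $S_\Gamma\subset E$ is a weak homotopy equivalence. It is a homotopy equivalence because both sets are semialgebraic. By the induction hypothesis, $\pi$ restricts to a homotopy equivalence on every $S_\Gamma$.

The closed semialgebraic subsets $S_{\{H\}}$ cover $\mathfrak S^d_W(\tau)$, since the first greedy merge is a reciprocal cherry. Their intersections are the sets $S_\Gamma$. Triangulate them compatibly. By the gluing lemma, a map that is a homotopy equivalence on each of two subcomplexes and on their intersection is one on their union. Induction on the number of covering sets completes the proof. ∎
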